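\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Selection Bias of Packet Replacement for Computation-Intensive Messages: Sharp Bounds and a Gated Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Packet replacement keeps status updates fresh without looking at their content. Nevertheless, when the source is zero-wait and transmission times depend on content, the packets that an edge server computes can be a biased sample of the source. We determine how large this bias can be. We assume i.i.d.\ packets, i.i.d.\ computing times independent of them, finite second moments, and that a transmission can outlast a computation. With $b$ buffer slots, every class of messages keeps at least $b/(b+1)$ of its share among the computed packets. With one slot, every class also keeps at least half of its share of the display time at the destination, and the bias adds to the average age at most the mean computing time multiplied by the Gini coefficient of the transmission time. All three bounds are sharp. We then give a one-slot \emph{gated replacement} policy whose computed packets are exactly i.i.d.\ with the source distribution. It at most doubles the average age. For exponential times, it lowers the age whenever the transmission rate exceeds $0.61$ times the computing rate, and never raises it by $2\%$.
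\end{abstract}

\section{Introduction}
Age-of-information measures how long ago the newest update held by a destination was generated \cite{kaul}. When updates are images that an edge server must process, the age can be kept low by letting each arriving packet replace the waiting one. Gong, Kuang, Chen and Ma \cite{gong} analyzed this policy for a zero-wait source with exponential transmission and computing times. As an intermediate step, they found the mean transmission time of a \emph{computed} packet, and their formula exceeds the mean over all packets by up to $25\%$. This matters beyond the age. A crowded scene compresses less well than an empty one, so a server that favors long packets reports too many crowded scenes. This paper asks how far replacement can distort what the destination sees, and whether freshness must be given up to obtain a fair sample.

The age under replacement was derived for exponential times in \cite{costa}, and for more general models and other small buffers in \cite{inoue,kesidis}. A computing stage in tandem with a transmission queue was treated in \cite{zou2}. Deliberate idling is known to reduce the age, both at the source \cite{sun} and at the server \cite{zou1}. These works concern the timing of updates rather than the composition of the delivered stream. In congestion control, dropping new arrivals is known to penalize bursty traffic \cite{floyd}, and dropping the oldest packet was studied in \cite{lakshman}. We are not aware of an earlier distribution-free bound on the bias of replacement.

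Apart from \cite{gong}, the closest work is \cite{miguelez}, on queues whose packets are already aged on arrival. It writes the average age as that of a queue with fresh arrivals plus a correction. Its bounds on the correction use the mean and variance of the initial ages of delivered packets and the variability of their inter-departure times. In our system these are unknown outputs of the selection. For general distributions, under the assumptions of Section~\ref{sec:model}, we obtain sharp bounds on the selection itself (Theorems~\ref{th:count} and \ref{th:time}) and, for one slot, on the correction in terms of the input distributions alone (Theorem~\ref{th:age}). We then remove the bias of the computed packets by discarding the packet that is in flight when a computation starts (Theorem~\ref{th:iid}). This step borrows two ideas from time-limited simulation: completed samples are exchangeable given their number \cite{glynn}, and discarding the sample in progress removes length bias \cite{murray}. Finally, we bound the age of this policy (Theorem~\ref{th:two}) and show that, in the exponential model of \cite{gong}, it is fresher than plain replacement except at light load (Theorem~\ref{th:exp}).

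\section{System Model}\label{sec:model}
Packet $n$ is a pair $\xi_n=(M_n,X_n)$, where $M_n$ is its content and $X_n>0$ its transmission time. The packets are i.i.d.\ with distribution $P$, and $M_n$ and $X_n$ may be arbitrarily dependent. A \emph{class} is a measurable set of packet values. The source is zero-wait: packet $n$ is generated at time $\tau_{n-1}$ and reaches the server at time $\tau_n=\tau_{n-1}+X_n$.

The server computes one packet at a time, in order of arrival and without preemption. It has $b\ge1$ waiting slots. An arrival that finds them all occupied pushes out the oldest waiting packet. Any other arrival is called \emph{lossless}. If an arrival and a completion coincide, the arrival is handled first. The case $b=1$ is the replacement queue of \cite{gong}. A full buffer always holds the last $b$ arrivals, so
\begin{equation}\label{eq:lag}
\text{packet $n$ is computed}\iff\text{arrival $n+b$ is lossless}.
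\end{equation}

Unless stated otherwise, computing times are positive, i.i.d.\ and independent of the packets. With $X$ and $S$ denoting independent generic transmission and computing times, we assume
\begin{equation}\label{eq:ass}
E[X^2]<\infty,\quad E[S^2]<\infty,\quad \Pr(X>S)>0.
\end{equation}
Primes denote independent copies. Two results also cover \emph{content-dependent} computing, in which the computing time of packet $n$ is any positive function of $\xi_n$. In the \emph{exponential model}, $X$ and $S$ are exponential with rates $\lambda$ and $\mu$, and we write $\rho=\lambda/\mu$, $p=\rho/(1+\rho)$ and $q=1-p$.

The destination displays each result until the next one is ready. In steady state, let $\theta(x)$ be the probability that a given packet with transmission time $x$ is computed. Let $d(x)$ be its expected display time, counting zero if it is discarded. Neither depends on its content given $x$. With $\theta\coloneqq E[\theta(X)]$, the distribution of computed packets and the distribution of the packet displayed at a typical time are
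\begin{equation}\label{eq:laws}
P_C(\mathrm d\xi)=\frac{\theta(x)}{\theta}P(\mathrm d\xi),\quad
P_D(\mathrm d\xi)=\frac{d(x)}{E[X]}P(\mathrm d\xi).
\end{equation}
Expectations under them are written $E_C$ and $E_D$.

\emph{Remark 1:} Steady state means that the state just after each arrival is stationary and independent of the later packets. It exists under \eqref{eq:ass}. To see this, draw the duration of the $k$-th computation at the $k$-th lossless arrival, and choose $c,\delta>0$ with $\Pr(S\le c)>0$ and $\Pr(X>c+\delta)>0$. After $b+1$ consecutive draws of at most $c$, the workload is at most $(b+1)c$. If the draws stay at most $c$, each further transmission longer than $c+\delta$ lowers the workload by at least $\delta$, until the server empties. So the number of computations in a busy period has a geometric tail. By Wald's identity, the length of a busy period and its number of arrivals have finite means. The system is therefore regenerative, and \eqref{eq:laws} gives long-run frequencies.

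\emph{Remark 2:} Let $\bar\Delta$ be the average age. Let $\bar\Delta_0$ be the average age of the same queue when packets are stamped on arrival rather than at generation. The two ages differ at each instant by the transmission time of the displayed packet. Hence
\begin{equation}\label{eq:split}
\bar\Delta=\bar\Delta_0+E_D[X],
\end{equation}
which is \cite[Theorem 1]{miguelez} in our notation. The contribution of the bias to the age is thus $E_D[X]-E[X]$.

\section{Calculation of Selection Bias}
We do not solve for the steady state. Instead, we compare two arrival sequences that differ by the exchange of two adjacent packets.

\subsection{Distribution of Computed Packets}
Consider the steady state just after arrival $0$, and set $\tau_0=0$. For $0\le j\le b$, let $v_j\ge0$ be the first time at which at most $b-j$ packets would be present if nothing else arrived. The server is full only if it holds $b+1$ packets, which gives the following rule.

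\emph{Rule A:} If exactly $j\le b$ lossless arrivals have occurred in $(0,t)$, then an arrival at time $t$ is lossless if and only if $t>v_j$.

For $m\le b+1$, let $N(u_1,\dots,u_m)$ be the number of lossless arrivals when the next $m$ arrivals occur at the listed times. Fix $x>0$ and put $u_i=x+\tau_i$. By \eqref{eq:lag},
\begin{equation*}
\theta(x)=E[N(x,u_1,\dots,u_b)]-E[N(x,u_1,\dots,u_{b-1})].
\end{equation*}
Now exchange the first two packets, so that the transmission times are $X_1,x,X_2,\dots,X_b$. The first arrival is lossless with probability $\theta$ and leaves the system in steady state. Therefore
\begin{equation*}
E[N(X_1,u_1,\dots,u_b)]=\theta+E[N(x,u_1,\dots,u_{b-1})].
\end{equation*}
Combining the two equations gives
\begin{equation}\label{eq:swap}
\theta(x)-\theta=E[N(x,u_1,\dots,u_b)-N(X_1,u_1,\dots,u_b)].
\end{equation}

The two runs in \eqref{eq:swap} differ only in the time of their first arrival. By Rule A, their counts agree unless exactly one of $x$ and $X_1$ exceeds $v_0$. In that case $u_1>v_0$. Call the run whose first arrival is lossless \emph{late} and the other one \emph{early}, and let
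\begin{equation*}
A_x\coloneqq\{u_i>v_i\text{ for }i=1,\dots,b\}.
\end{equation*}
On $A_x$, all $b+1$ arrivals of the late run are lossless. In the early run exactly $u_1,\dots,u_b$ are lossless, so the counts differ by one. Outside $A_x$, let $i$ be the first index with $u_i\le v_i$. Up to time $u_i$, the lossless arrivals of the late run are its first arrival and $u_1,\dots,u_{i-1}$. Those of the early run are $u_1,\dots,u_i$, because $u_1>v_0$ and $u_l>u_{l-1}>v_{l-1}$ for $2\le l\le i$. Both counts equal $i$, and by Rule A they stay equal. Hence
\begin{equation}\label{eq:theta}
\theta(x)-\theta=\Pr(X_1\le v_0<x,\,A_x)-\Pr(x\le v_0<X_1,\,A_x).
\end{equation}

\subsubsection{Direction of the bias}
The event $A_x$ is symmetric in $x$ and $X_1$. Let $\varphi$ be bounded and nondecreasing, and let $X$ be independent of everything else. Then \eqref{eq:theta} yields
\begin{align*}
&E[\varphi(X)(\theta(X)-\theta)]\\
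&\quad=E[\varphi(X)-\varphi(X_1);\,X_1\le v_0<X,\,A_X]\ge0.
\end{align*}

\subsubsection{Size of the bias}
Let $L_0=\{x\le v_0<X_1\}\cap A_x$, and let $L_n$ be the same event seen from arrival $n$. Suppose that $L_0$ occurs and that $j$ of the arrivals $1,\dots,n$ are lossless. Then $1\le j\le n$. If $j\le b$, the value of $v_0$ seen from arrival $n$ is
\begin{equation*}
(v_j-\tau_n)^+\le(v_j-\tau_j)^+<x,
\end{equation*}
so $L_n$ does not occur. Thus any two occurrences are separated by at least $b+1$ lossless arrivals. Counting over $n$ arrivals and taking expectations gives $(b+1)(n\Pr(L_0)-1)\le n\theta$. Letting $n\to\infty$ in this inequality and using \eqref{eq:theta},
\begin{equation}\label{eq:lower}
\theta(x)\ge\theta-\Pr(L_0)\ge\frac{b}{b+1}\,\theta.
\end{equation}

\subsubsection{Content-dependent computing}
Let $b=1$. Now $v_1-v_0$ is the computing time of packet $0$, so Rule A with $j=1$ may fail if packet $0$ is replaced. The arguments above use $j=1$ only when the first arrival after time $0$ is lossless, in which case packet $0$ is not replaced. They therefore apply without change.

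\subsubsection{Sharpness}
Take
\begin{equation}\label{eq:burst}
S\equiv1,\quad \Pr(X=b+2)=\epsilon,\quad \Pr(X=\delta)=1-\epsilon.
\end{equation}
Every long packet finds the server empty and opens a burst. The first $b+1$ arrivals of a burst are lossless, and later ones are not until the burst has lasted one time unit. So, outside an event whose probability vanishes as $\delta\to0$, packet $n$ is computed exactly when one of $X_n,\dots,X_{n+b}$ is long. It follows that
\begin{equation*}
\lim_{\delta\to0}\frac{\theta(\delta)}{\theta}=\frac{1-(1-\epsilon)^b}{1-(1-\epsilon)^{b+1}},
\end{equation*}
which tends to $b/(b+1)$ as $\epsilon\to0$. We have proved the following result.

\begin{theorem}\label{th:count}
For $b\ge1$ and independent computing times satisfying \eqref{eq:ass}, every class $B$ satisfies
\begin{equation*}
P_C(B)\ge\frac{b}{b+1}\,P(B),
\end{equation*}
and the constant cannot be increased. The transmission time is stochastically at least as large under $P_C$ as under $P$. For $b=1$, both inequalities also hold with content-dependent computing, in any steady state.
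\end{theorem}

In particular, the total variation distance between $P_C$ and $P$ is at most $1/(b+1)$, and $P$ is recovered from $P_C$ with weights of at most $1+1/b$. No such guarantee exists if a full buffer drops the new arrival instead. In the exponential model with $b=1$, a packet with $x\to0$ is then computed only if its predecessor found the server empty. The $M/M/1/2$ state probabilities give $\theta(x)/\theta\to1/(1+\rho)$, which can be arbitrarily small.

\subsection{Distribution of the Displayed Packet}
From now on $b=1$. As in \cite{zou1}, we index by arriving packets. Let $R_n$ be the time that packet $n$ waits if it is not replaced. Then $(v_0,v_1)=(R,R+S)$ with $R=R_0$, and $S$ is independent of $R$ and of the packets. If the next transmission takes time $x$, the next value of $R$ is
\begin{equation}\label{eq:f}
f(x)=\begin{cases}R-x,&x\le R,\\(R+S-x)^+,&x>R.\end{cases}
\end{equation}
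A computation of length $s$ contains $O(1+s)$ arrivals on average, each with $R_n\le s$. So $E[R]<\infty$ by \eqref{eq:ass}.

Put $U=R+S-X_1$. The idle time that follows packet $0$ is $I=(-U)^+$. A computed packet is displayed during this idle time and the next computation. Hence
\begin{align}
d(x)&=\theta(x)E[S]+J(x),\label{eq:d}\\
J(x)&\coloneqq E[(X_1-f(x)-S')^+].\nonumber
\end{align}
The difference $(\tau_{n+1}+R_{n+1})-(\tau_n+R_n)$ is zero if packet $n$ is discarded. Otherwise it is the computing time of packet $n$ plus the idle time that follows. Its conditional mean is therefore also given by \eqref{eq:d}, and
\begin{equation}\label{eq:tele}
d(x)=E[X]+E[R_{n+1}-R_n\mid X_n=x].
\end{equation}
Averaging over $x$ gives $E[X]=\theta E[S]+E[I]$.

Fix $x>0$. Split the event $\{X_1>R\}$, which has probability $\theta$, into three parts with probabilities
\begin{align*}
\alpha&=\Pr(X_1>R,\ U\ge x),\\
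\beta&=\Pr(X_1>R,\ U<x,\ R<x),\\
\ell&=\Pr(X_1>R,\ U<x,\ R\ge x)=\Pr(L_0).
\end{align*}
Since $f(X_1)$ is distributed as $R$, \eqref{eq:f} gives $\Pr(R\ge x)=\Pr(R-X_1\ge x)+\alpha$. Thus $\alpha=\Pr(x\le R<x+X_1)\ge\ell$, and
\begin{equation}\label{eq:parts}
2\ell+\beta\le\theta.
\end{equation}

Next we bound $J(x)$. On $\{R\ge x\}$ we have $f(x)\le R$, so this event contributes at least
\begin{equation*}
E[(X_1-R-S')^+;R\ge x]=E[I;R\ge x].
\end{equation*}
On $\{R<x\}$ we have $f(x)\le R+S$, so
\begin{equation*}
(X_1-f(x)-S')^+\ge I-S'\one\{I>0\}.
\end{equation*}
As $\Pr(I>0,R<x)\le\beta$, we get $J(x)\ge E[I]-\beta E[S]$. Using also $J(x)\ge0$, $\theta(x)\ge\theta-\ell$ and \eqref{eq:parts},
\begin{align*}
2d(x)&\ge2(\theta-\ell)E[S]+E[I]-\beta E[S]\\
&\ge\theta E[S]+E[I]=E[X].
\end{align*}

For sharpness, take $S\equiv1/2$, and let $X=\delta<1/2$ with probability $\epsilon$ and $X=1$ otherwise. A long packet never waits. A short packet between two long ones waits for $1/2-\delta$ and is displayed for $1/2+\delta$. So $d(\delta)/E[X]\to1/2+\delta$ as $\epsilon\to0$. This establishes the second result.

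\begin{theorem}\label{th:time}
For $b=1$ and independent computing times satisfying \eqref{eq:ass}, every class $B$ satisfies $P_D(B)\ge P(B)/2$, and the constant cannot be increased.
\end{theorem}

\subsection{Average Age-of-Information}
Let $r(x,y)$ be the value of $R$ after two further transmissions of lengths $x$ and $y$, where $S$ and $S'$ are the next two computing times. With $z=x+y$, two applications of \eqref{eq:f} give
\begin{equation*}
r(x,y)=\begin{cases}R-z,&z\le R,\\R+S-z,&R<z\le R+S,\end{cases}
\end{equation*}
and, for $z>R+S$,
\begin{equation*}
r(x,y)=\one\{x>R\}\,\big(\max\{R+S,x\}+S'-z\big)^+.
\end{equation*}
The first two expressions depend on $(x,y)$ only through $z$. For fixed $z$, the third is nondecreasing in $x$ and lies in $[0,S']$. Therefore
\begin{equation}\label{eq:mono}
0\le r(x,y)-r(y,x)\le S'\quad\text{for }x>y.
\end{equation}

By stationarity, \eqref{eq:tele} reads $d(x)=E[X]+E[r(x,X')-r(X',x)]$. Multiply by an integrable $\varphi(x)$, average, and symmetrize in $X$ and $X'$ to obtain
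\begin{align}
&E[X]\big(E_D[\varphi(X)]-E[\varphi(X)]\big)\nonumber\\
&\quad=E\big[(\varphi(X)-\varphi(X'))\nonumber\\
&\qquad\qquad\times(r(X,X')-r(X',X));\,X>X'\big].\label{eq:sym}
\end{align}
By \eqref{eq:mono}, this is nonnegative for nondecreasing $\varphi$. For $\varphi(x)=x$ it is at most $E[(X-X')^+]E[S]=G\,E[X]E[S]$, where
\begin{equation*}
G\coloneqq\frac{E|X-X'|}{2E[X]}\in[0,1)
\end{equation*}
is the Gini coefficient of the transmission time.

In example \eqref{eq:burst} with $b=1$ and $\delta<1$, we have $R\le1$, so $r(3,\delta)=1-\delta$ and $r(\delta,3)=0$. Then $E_D[X]-E[X]=(1-\delta)G\,E[S]$, while $G\to1-\epsilon$ as $\delta\to0$. Together with \eqref{eq:split}, this gives the following bounds.

\begin{theorem}\label{th:age}
For $b=1$ and independent computing times satisfying \eqref{eq:ass}, the transmission time is stochastically at least as large under $P_D$ as under $P$, and
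\begin{equation*}
0\le\bar\Delta-\bar\Delta_0-E[X]\le G\,E[S].
\end{equation*}
The lower bound is attained by constant $X$. The ratio of the middle term to the upper bound can be arbitrarily close to $1$, with $G$ arbitrarily close to any value in $(0,1)$.
\end{theorem}

\section{Gated Replacement}
If a packet waits for a time $w$ and is then computed, the packet in flight behind it must be longer than $w$. That packet is no longer a fair sample. \emph{Gated replacement} adds one rule to the one-slot queue: discard any arrival that was generated strictly before the latest computation started. Equivalently, discard the first arrival after starting a packet that had to wait. The rule needs no feedback and no knowledge of the distributions.

\subsection{Distribution of Computed Packets}
Start with an empty system at $\tau_0=0$. Let the $k$-th computation start at time $\sigma_k$, last for $S_k$, and process packet $m_k$, so that $m_1=1$. Let $\nu_k=\min\{n:\tau_n\ge\sigma_k\}$. The packets eligible for the next computation are those after $\nu_k$. If $N_k$ of them arrive by time $\sigma_k+S_k$, then
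\begin{align*}
m_{k+1}&=\nu_k+\max\{1,N_k\},\\
\sigma_{k+1}&=\max\{\sigma_k+S_k,\ \tau_{\nu_k+1}\},\\
\nu_{k+1}&=\min\{n>\nu_k:\tau_n\ge\sigma_k+S_k\}.
\end{align*}
If computing times are independent of the packets, condition on all of them. If they are content-dependent, $S_k$ is a function of packet $m_k\le\nu_k$. In both cases, induction shows that $\nu_k$ is a stopping time for the packet sequence, and that the history $\mathcal F_k$ up to packet $\nu_k$ determines $\sigma_k+S_k$ and the first $k$ computed packets. Given $\mathcal F_k$, the eligible packets are therefore i.i.d.\ with distribution $P$.

For $j\ge1$, the event $\{N_k=j\}$ is unchanged when the first and the $j$-th eligible packets are exchanged. Hence, for every class $B$,
\begin{align*}
&\Pr(\xi_{m_{k+1}}\in B,\ N_k=j\mid\mathcal F_k)\\
&\quad=\Pr(\xi_{\nu_k+1}\in B,\ N_k=j\mid\mathcal F_k).
\end{align*}
This equality is trivial for $j=0$. Summing over $j$ gives $\Pr(\xi_{m_{k+1}}\in B\mid\mathcal F_k)=P(B)$, which proves the following.

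\begin{theorem}\label{th:iid}
Under gated replacement, the computed packets are i.i.d.\ with distribution $P$. This holds for independent and for content-dependent computing times, and does not require \eqref{eq:ass}.
\end{theorem}

\subsection{Average Age for General Distributions}
We return to independent computing times satisfying \eqref{eq:ass}. A subscript $g$ marks the gated policy. Write $\hat X_k$ and $W_k$ for the transmission and waiting times of the $k$-th computed packet, and let $C_k=\sigma_{k+1}-\sigma_k$. The gated system regenerates when $W_k=0$. This has conditional probability at least $\Pr(X>S)$ at every step.

We first compare the computation rates $\gamma$ and $\gamma_g$. Let $a(t)$ be the time of the first arrival after $t$. Plain replacement obeys $\sigma_{k+1}=\max\{\sigma_k+S_k,a(\sigma_k)\}$. Gating replaces $a(t)$ by a value between $a(t)$ and $a(a(t))$. Since $a$ is nondecreasing, induction with common computing times gives $\sigma_{g,k}\ge\sigma_k$. Running the plain system with $S_1,S_1',S_2,S_2',\dots$ instead gives $\sigma_{g,k}\le\sigma_{2k-1}$. Thus $\gamma/2\le\gamma_g\le\gamma$, and the steady-state mean $E[C_k]$ is finite under both policies.

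Let the \emph{start age} be $\hat X_k+W_k+t-\sigma_k$ for $t\in[\sigma_k,\sigma_{k+1})$. The true age equals it while the server is idle. During computation $k$, the true age is larger by the difference between the generation times of packets $m_k$ and $m_{k-1}$. This difference is independent of $S_k$ and has mean $E[C_k]$. So the average age of either policy is
\begin{equation}\label{eq:age}
E[S]+\frac{E[(\hat X_k+W_k)C_k+C_k^2/2]}{E[C_k]},
\end{equation}
where the fraction is the average start age.

The start age is at least the age of the latest arrival, whose time average we call $\bar\Delta_X$. Also, $\bar\Delta_0$ is given by \eqref{eq:age} without $\hat X_k$, and $C_k\ge S_k$. With Theorem~\ref{th:age}, we obtain two lower bounds for plain replacement:
\begin{align}
\bar\Delta&\ge\bar\Delta_X+E[S],\label{eq:lb1}\\
\bar\Delta&\ge E[X]+E[S]+\gamma E[S^2]/2.\label{eq:lb2}
\end{align}

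Under gating, consider the excess of the start age over the age of the latest arrival, for $t\in[\sigma_k,\sigma_{k+1})$. It is zero until packet $m_k+1$ arrives. The rest of the interval has length at most $H_k\coloneqq\max\{S_k,X_{\nu_k+1}\}$. There the excess is $\hat X_k$ plus a term that vanishes until packet $m_k+2$ arrives. Since packet $m_k+2$ is eligible, this term can be positive only for $t<\sigma_k+S_k$, and it is at most $W_k+t-\sigma_k$. The integral of the excess is therefore at most
\begin{equation*}
\hat X_kH_k+W_kS_k+S_k^2/2.
\end{equation*}
The pair $(S_k,H_k)$ is independent of $(\hat X_k,W_k)$. We have $E[\hat X_k]=E[X]$ by Theorem~\ref{th:iid}, as well as $W_k\le S_{k-1}$ and $C_k\ge H_k\ge S_k$. Taking expectations and dividing by $E[C_k]=1/\gamma_g$, we find
\begin{equation*}
\bar\Delta_g\le\bar\Delta_X+E[X]+2E[S]+\gamma_gE[S^2]/2.
\end{equation*}
Since $\gamma_g\le\gamma$, adding \eqref{eq:lb1} and \eqref{eq:lb2} gives the next result.

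\begin{theorem}\label{th:two}
For independent computing times satisfying \eqref{eq:ass}, gated replacement has a computation rate no higher than that of plain one-slot replacement, and $\bar\Delta_g\le2\bar\Delta$.
\end{theorem}

\subsection{Average Age in the Exponential Model}
Choose the time unit so that $\lambda=p$ and $\mu=q$. Say that start $k$ has type $1$ if $W_k=0$ and type $2$ otherwise. After a start of type $j$, the $j$-th arrival is the first eligible one. By memorylessness, given the past, $C_k$ is the maximum of $S_k$ and an independent Erlang variable with $j$ phases of rate $p$. The conditional means of $C_k$ and $C_k^2/2$ are
\begin{equation*}
c_j=\frac jp+\frac{p^j}q,\qquad
e_j=\frac{j(j+1)}{2p^2}+\frac{jp^j}q+\frac{p^j}{q^2}.
\end{equation*}
The next start has type $2$ with probability $p^j$. The stationary probability $\pi$ of type $2$ therefore solves $\pi=(1-\pi)p+\pi p^2$, which gives $\pi=p/(1+pq)$.

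During a computation, the arrivals and the completion are successive events of a unit-rate Poisson process, with labels independent of the spacings. If the next packet waits, its transmission and waiting times are the last two spacings up to the completion. Each then has conditional mean $1$. Since $E[\hat X_k]=1/p$, the mean of $\hat X_k+W_k$ restricted to type $2$ is $2\pi$, and restricted to type $1$ it is $1/p-\pi$. The denominator in \eqref{eq:age} is
\begin{equation*}
E[C_k]=(1-\pi)c_1+\pi c_2=\pi\,\frac{1+pq^2}{p^2q},
\end{equation*}
and the numerator is
\begin{align*}
&(1/p-\pi)c_1+2\pi c_2+(1-\pi)e_1+\pi e_2\\
&\quad=\frac2pE[C_k]+\pi\Big(\frac2p+2+\frac{3p^2}q+\frac p{q^2}\Big).
\end{align*}
In the original time unit, this gives
\begin{equation}\label{eq:gated}
\bar\Delta_g=\frac2\lambda+\frac1\mu\Big(1+p+\frac{pq(1-2p-p^2+3p^3)}{1+pq^2}\Big).
\end{equation}
The average age of plain replacement, derived in \cite[Section III-E]{gong}, can be rearranged as
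\begin{equation}\label{eq:plain}
\bar\Delta=\frac2\lambda+\frac1\mu\Big(1+p+\frac{p^3q(1+pq)}{1-pq}\Big).
\end{equation}
Subtracting,
\begin{align*}
\mu(\bar\Delta_g-\bar\Delta)&=\frac{pq^2\,\psi(p)}{(1+pq^2)(1-pq)},\\
\psi(p)&\coloneqq1-2p-p^2-p^3-3p^4+2p^5-p^6.
\end{align*}
The polynomial $\psi$ is strictly decreasing on $[0,1]$, because $10p^4\le12p^3$ there. It has a single root $p^*\approx0.3776$ in this interval. For $p<p^*$, we use $\psi(p)\le1-2p$, $1-pq\ge q$ and $\mu\bar\Delta\ge(1+q)/p$ to get
\begin{equation*}
\frac{\bar\Delta_g-\bar\Delta}{\bar\Delta}\le p^2(1-2p)\,\frac q{1+q}\le\frac1{27}\cdot\frac12 .
\end{equation*}
This completes the proof of our last result.

\begin{theorem}\label{th:exp}
In the exponential model, the average age of gated replacement is \eqref{eq:gated}. It is smaller than that of plain one-slot replacement if and only if $\rho>\rho^*\coloneqq p^*/(1-p^*)\approx0.607$. For every $\rho$, $\bar\Delta_g\le\frac{55}{54}\bar\Delta$.
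\end{theorem}

\section{Numerical Comparison}
\begin{table}[t]
\caption{Plain and gated replacement, exponential model, $\mu=1$}
\label{tab}
\centering
\begin{tabular}{c|ccrcc}
$\rho$&$\bar\Delta$&$\bar\Delta_g$&Change&$\lambda E_C[X]$, plain&$\gamma_g/\gamma$\\\hline
$1/3$&7.267&7.330&$+0.9\%$&1.059&0.846\\
$1/2$&5.372&5.398&$+0.5\%$&1.099&0.828\\
$1$&3.604&3.528&$-2.1\%$&1.188&0.833\\
$2$&2.822&2.690&$-4.7\%$&1.247&0.885\\
$3$&2.571&2.453&$-4.6\%$&1.246&0.922\\
$9$&2.210&2.174&$-1.6\%$&1.154&0.983
\end{tabular}
\end{table}

Table~\ref{tab} evaluates the closed forms. For plain replacement, the mean transmission time found in \cite[Section III-B]{gong} simplifies to $\lambda E_C[X]=1+p^2(1-p^2)$. It peaks at $5/4$ when $\rho=1+\sqrt2$, whereas gating gives exactly $1$. The ratio of the computation rates is $\gamma_g/\gamma=(1-p^2q^2)/(1+pq^2)$. At $\rho=2$, gating removes a bias of nearly $25\%$, performs about $11\%$ fewer computations, and lowers the average age by $4.7\%$. Intuitively, the discarded packet tends to be long, so it is already old when it arrives, and computing it would delay a fresher one.

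\section{Conclusion and Future Work}
Behind a zero-wait source, packet replacement favors slow packets, but it cannot hide any class of messages. With independent computing times satisfying \eqref{eq:ass}, the worst-case share that a class retains is exactly $b/(b+1)$ per computed packet and, for one slot, exactly $1/2$ per unit of display time. Gating makes the computed packets an i.i.d.\ sample of the source, and in the exponential model it also lowers the age when $\rho>\rho^*$. It does not in general make the time-weighted distribution $P_D$ equal to $P$, and we do not claim that the factor $2$ in Theorem~\ref{th:two} is tight. Open problems include the best such factor, the minimum age among all unbiased policies, and the worst-case bias for $b\ge2$ with content-dependent computing.

\end{document}
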